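# Sparsest Graphs for Internal Forces in Cooperative Manipulation: Distance and Bearing Rigidity without Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verginis, Zelazo and Dimarogonas proved that, for $N$ robots rigidly grasping an object at non-collinear points, the nullspace of the grasp matrix equals the row space of the distance and bearing rigidity matrix of the complete graph. This paper determines how far that graph can be thinned. For any distinct grasp points and any number of undirected links, we compute the largest possible rank of the rigidity matrix. It depends on the geometry only through the largest numbers of collinear and of coplanar points. We thereby obtain, for every non-collinear grasp, the exact least number of links for which the two spaces coincide. This number lies between $\lceil 6(N-1)/5\rceil$ and $\lceil 3(N-1)/2\rceil$. We also solve the problem for non-collinear grasps and directed graphs in which each arc carries a distance and a bearing. The least number of arcs is $3N-3$ if the grasp points are coplanar and $2N$ otherwise.

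**Index Terms.** Cooperative manipulation, internal forces, infinitesimal rigidity, body-hinge frameworks, matroid partition.

## I. Introduction

Robots that carry a common load can push against each other without moving it. These internal forces waste effort and stress the object, so a controller needs a model that represents all of them. They form the nullspace of the grasp matrix $G$, and have been described through virtual linkages [1] and through kinematic constraints on the relative poses of the end-effectors [2], [3].

Verginis, Zelazo and Dimarogonas [4] gave a description that uses only inter-agent distances and body-frame bearings. They introduced the distance and bearing (D&B) rigidity matrix $\mathcal R_{\mathcal G}$ of a graph $\mathcal G$ on the $N$ agents. Their main theorem states that

$$\operatorname{null}(G)=\operatorname{range}(\mathcal R_{\mathcal G}^\top) \tag{1}$$

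for the complete graph at nondegenerate configurations, which for $N\ge3$ distinct grasp points are the non-collinear ones. They observe that other graphs can serve as well, but do not determine how many of the $N(N-1)/2$ links are needed.

For generic positions, this question can be answered from structural rigidity. An undirected D&B link acts as a hinge along the line through its two agents (Lemma 2), so the framework is a body-hinge framework [5] of the molecular type. Tay [6] and Whiteley [7] characterized generic body-hinge rigidity, and Katoh and Tanigawa [8] extended the characterization to molecular frameworks: the graph with every link taken five times must contain six edge-disjoint spanning trees. This leads to the count $\lceil6(N-1)/5\rceil$ and is the closest earlier result. More recently, Jackson and Tanigawa [9] characterized generic bar-joint rigidity in three dimensions. For bearing-only frameworks, [10] relates rigidity to virtual mechanisms, and [11] relates it to angle rigidity outside a degenerate set of configurations.

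Grasp points, however, are prescribed by the object and typically lie on its edges and faces. The generic theorems do not apply to such configurations, and we shall see that the generic count can be unattainable.

We make two contributions, both for distinct grasp points with no genericity assumption. The first is an exact formula for the largest rank of $\mathcal R_{\mathcal G}$ over undirected graphs with $m$ links, for every $m$ (Theorem 1). The main theorem of [4] is the case $m=N(N-1)/2$. Under the same non-collinearity hypothesis, the formula gives the least number of links for which (1) holds (Corollary 1). The second is the corresponding formula for directed graphs on non-collinear points (Theorem 2). We are not aware of earlier results that determine these quantities for prescribed configurations.

Sections II and III fix the notation and the model. Section IV constructs small rigid graphs, which Section V assembles to prove the main results. Sections VI and VII contain remarks and examples, and Section VIII closes the paper.

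## II. Preliminaries

We identify a point $p\in\mathbb R^3$ with the vector $(1,p)\in\mathbb R^4$. Lines and planes then become subspaces of dimension two and three, and their intersections may lie at infinity. For a finite point set $X$, let $r(X)$ be the dimension of its span. We call $X$ *collinear* if $r(X)\le2$, *planar* if $r(X)=3$, and *spatial* if $r(X)=4$. We write $X+x$ and $X-x$ for adding and removing a point.

A *circuit* is a minimal linearly dependent set of points, and it has at least three elements. If $X$ is spatial, then $X-x$ is spatial exactly when $x$ lies in a circuit of $X$. A spatial set of five points has a unique circuit.

The line through $x\ne y$ is represented by $x\wedge y$ in the six-dimensional space $\Lambda=\bigwedge^2\mathbb R^4$. The following facts are read off from a suitable basis.

1. The space $\Lambda_x=x\wedge\mathbb R^4$ has dimension three. It contains $y\wedge z$ exactly when $x,y,z$ are collinear.
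2. For $x\ne y$, the space $\Lambda_x+\Lambda_y$ has dimension five and contains every line meeting the line $xy$.
3. The lines in a plane $\Pi$ span a three-dimensional space $\Lambda_\Pi$.

Call $X$ *thin* if $|X|\le r(X)+1$. Thin sets are the independent sets of a matroid with rank function $\min\{|X|,r(X)+1\}$, namely the union of the linear matroid with a uniform matroid of rank one. We use the following published result.

**Lemma 1 (Matroid partition [12]).** *Let $r_1,\dots,r_k$ be rank functions of matroids on a finite set $E$. Then $E$ can be partitioned into possibly empty sets $I_1,\dots,I_k$, with $I_j$ independent in the $j$th matroid, if and only if $|X|\le\sum_jr_j(X)$ for every $X\subseteq E$.*

## III. Cooperative Manipulation Modeling

We adopt the model of [4]. Agent $i\in\{1,\dots,N\}$, where $N\ge2$, has pose $(p_i,R_i)\in\mathsf{SE}(3)$ and velocity $v_i=(\dot p_i,\omega_i)$. Here $\dot R_i=S(\omega_i)R_i$ and $S(\omega)y=\omega\times y$. The orientations are arbitrary. The positions are assumed distinct, so that bearings are defined, and we identify the agents with the points of $P=\{p_1,\dots,p_N\}$. Throughout,

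$$n=N-1,\qquad a=\max_{L\text{ line}}|P\cap L|,\qquad b=\max_{\Pi\text{ plane}}|P\cap\Pi|.$$

If the object has position $p_O$ and velocity $v_O$, the rigid grasps impose $v=G^\top v_O$, where

$$G=[J_1^\top,\dots,J_N^\top],\qquad J_i=\begin{bmatrix}I_3&-S(p_i-p_O)\\0&I_3\end{bmatrix}.$$

The matrix $G$ has rank six, so $\dim\operatorname{null}(G)=6n$. The stacked agent dynamics are

$$M\dot v=M\alpha-h, \tag{2}$$

where $M$ is the positive definite inertia matrix, $\alpha$ the unconstrained acceleration, and $h$ the vector of interaction forces. By [4, Th. 2], the internal forces are

$$h_{\rm int}=Qh,\qquad Q=I-MG^\top(GMG^\top)^{-1}G. \tag{3}$$

## IV. Distance and Bearing Rigidity in $\mathsf{SE}(3)$

Let $\mathcal G$ be a directed graph on the agents. Its D&B function lists the bearing $R_i^\top(p_j-p_i)/\|p_j-p_i\|$ of every arc $(i,j)$, and the value $\frac12\|p_i-p_j\|^2$ of every pair joined by at least one arc. The time derivative of this function is $\mathcal R_{\mathcal G}v$, which defines the rigidity matrix. A *link* is a pair of opposite arcs, and a graph made of links is *undirected*. For undirected graphs this is exactly the definition of [4], where distances are listed for the arcs with $i<j$.

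Associate with $v_i$ the rigid velocity field $V_i(y)=\dot p_i+\omega_i\times(y-p_i)$. As in [5], identify such fields with $\Lambda$ through the linear isomorphism that sends $(1,p)\wedge(1,q)$ to the field $y\mapsto(q-p)\times y+p\times q$. We call the elements of $\operatorname{null}(\mathcal R_{\mathcal G})$ *motions*.

**Lemma 2.** *A vector $v$ is a motion if and only if $V_i(p_j)=V_j(p_j)$ for every arc $(i,j)$. For a link $xy$, the two conditions say that $V_x-V_y$ is a multiple of $x\wedge y$.*

*Proof.* The distance and bearing of $(i,j)$ determine $R_i^\top(p_j-p_i)$ smoothly, and conversely. The derivative of this vector is $R_i^\top(V_j(p_j)-V_i(p_j))$, which proves the first claim. A rigid velocity field vanishes at two distinct points exactly when it is a rotation about their line, which proves the second. ∎

Thus an arc imposes three conditions and a link five. The space $\operatorname{range}(G^\top)$ consists of the *trivial* motions, for which all $V_i$ coincide. Hence $\operatorname{range}(\mathcal R_{\mathcal G}^\top)$ is always a subspace of $\operatorname{null}(G)$, of codimension

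$$\delta(\mathcal G)=6n-\operatorname{rank}\mathcal R_{\mathcal G}=\dim\operatorname{null}(\mathcal R_{\mathcal G})-6.$$

We call $\mathcal G$ *rigid* if $\delta(\mathcal G)=0$, that is, if (1) holds.

Lemma 2 yields three rules for undirected graphs.

- Attaching a new point by a single link raises $\delta$ by one.
- The union of two rigid graphs with a common agent is rigid.
- Rigidity is preserved by adding a path through new points between two old points, possibly equal, provided the lines of its links are independent in $\Lambda$. Indeed, the increments of $V$ along the path sum to zero, so each vanishes.

In particular, a cycle with independent lines is rigid. A non-collinear triangle is an example. The next three lemmas supply the spatial building blocks. For a basis $e_1,\dots,e_4$ of $\mathbb R^4$, we write $e_{ij}=e_i\wedge e_j$ and $z=\sum z_ke_k$.

**Lemma 3.** *Let $X$ be a spatial set of four or five points, or a set of six points with no five coplanar. Then some cycle through all of $X$ has independent lines.*

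*Proof.* Choose a basis $e_1,\dots,e_4$ in $X$. Every other point has at least two nonzero coordinates. For four points, take the cycle with lines $e_{12},e_{23},e_{34},e_{41}$.

For a fifth point $z$, label the basis so that $z_1z_2\neq0$, and take the cycle $e_1e_2e_3ze_4$. Its lines are $e_{12},e_{23},e_3\wedge z,z\wedge e_4,e_{41}$. Only the third involves $e_{13}$ and only the fourth involves $e_{24}$, so they are independent.

For two further points $y,z$, take the cycle $e_1e_2ye_3e_4z$. Two of its lines are $e_{12}$ and $e_{34}$. Modulo these and up to sign, the others are

$$y_3e_{23}+y_4e_{24},\quad y_1e_{13}+y_2e_{23},\quad z_1e_{14}+z_2e_{24},\quad z_3e_{13}+z_4e_{14}.$$

They are independent exactly when

$$y_1y_3z_2z_4\ne y_2y_4z_1z_3. \tag{4}$$

Suppose four of the points are coplanar. They are not collinear, since otherwise five would be coplanar. We can therefore include three of them in the basis and let $y$ be the fourth, so that $y$ has a zero coordinate. The sets of zero coordinates of $y$ and $z$ have size at most two, and they are disjoint because no five points are coplanar. Relabel so that they lie in $\{2,4\}$ and $\{1,3\}$, respectively. Then only the right side of (4) vanishes.

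If no four points are coplanar, the ratios $t_k=y_k/z_k$ are finite, nonzero and distinct. Failure of (4) for every labeling would give $t_1t_3=t_2t_4$, $t_1t_2=t_3t_4$ and $t_1t_4=t_2t_3$. These imply $t_1^2=t_2^2=t_3^2$, which is impossible for distinct numbers. ∎

**Lemma 4.** *Let a rigid undirected graph on a spatial set $C$ be given. Let $X$ be a nonempty thin set, disjoint from $C$, that is not a collinear triple. Then the graph extends to a rigid graph on $C\cup X$ with $|X|+1$ new links.*

*Proof.* For an ordering $x_1,\dots,x_k$ of $X$, let $U$ be the span of the lines $x_j\wedge x_{j+1}$. It suffices to arrange that

$$\dim U=k-1,\quad \Lambda_{x_1}\not\subseteq U,\quad\Lambda_{x_k}\not\subseteq U,\quad\dim(U+\Lambda_{x_1}+\Lambda_{x_k})\ge k+1. \tag{5}$$

Indeed, $C$ spans $\mathbb R^4$. So the families $\{x_1\wedge q\}_{q\in C}$ and $\{x_k\wedge q'\}_{q'\in C}$ then span nonzero subspaces of $\Lambda/U$ whose sum has dimension at least two. We can therefore pick one member of each, independent modulo $U$. The path $qx_1\cdots x_kq'$ then has independent lines.

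For $k\le3$, every ordering satisfies (5), by facts 1 and 2 of Section II.

For $k=4$, the set is not collinear, so we can choose $x_2,x_3$ whose line contains neither remaining point. The lines $x_1\wedge x_2$ and $x_2\wedge x_3$ are independent in $\Lambda_{x_2}$, and $x_3\wedge x_4\notin\Lambda_{x_2}$. Thus $\dim U=3$. Since $x_2\wedge x_3$ lies in neither $\Lambda_{x_1}$ nor $\Lambda_{x_4}$, neither of these three-dimensional spaces equals $U$. Fact 2 gives the last condition.

For $k=5$, the set is spatial. Use the ordering $e_1,e_2,e_3,z,e_4$ from Lemma 3, for which $\dim U=4$. The lines $e_{23},z\wedge e_4$ are independent modulo $\Lambda_{e_1}$, and $e_{12},e_{23}$ are independent modulo $\Lambda_{e_4}$. Hence $U$ contains neither space. Finally, $\Lambda_{e_1}$, $\Lambda_{e_4}$ and $e_{23}$ span $\Lambda$. ∎

Lemma 4 absorbs at most four coplanar points per new cycle. The next construction absorbs nine with two cycles.

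**Lemma 5.** *Let $T_1,T_2,T_3$ be disjoint non-collinear triples in a plane $\Pi$, and let $q\ne q'$ lie off $\Pi$. The triples can be ordered as $T_k=(x_k,y_k,z_k)$ so that the union of the three paths $qx_ky_kz_kq'$ is rigid.*

*Proof.* Each $T_k$ is a basis of $\Pi\cong\mathbb R^3$. For $y\in T_k$, let $y^*$ be the corresponding dual basis vector, whose kernel is spanned by $T_k-y$. The tensor $\sum_{y\in T_k}y\otimes y^*$ is the identity, whatever the basis. Evaluating on standard bases therefore gives

$$\sum_{(y_1,y_2,y_3)\in T_1\times T_2\times T_3}\det(y_1,y_2,y_3)\det(y_1^*,y_2^*,y_3^*)=6.$$

Choose a nonzero term, and write $T_k-y_k=\{x_k,z_k\}$. Then the $y_k$ span $\Pi$, and the three spaces $\operatorname{span}(x_k,z_k)$ have zero intersection.

For a motion, put $\xi=V_{q'}-V_q$. Along the $k$th path,

$$\xi=\alpha_k\,q\wedge x_k+\beta_k\,x_k\wedge y_k+\gamma_k\,y_k\wedge z_k+\epsilon_k\,z_k\wedge q'.$$

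Write $q'=\lambda q+\pi$ with $\pi\in\Pi$ and $\lambda\ne0$. In the decomposition $\Lambda=\Lambda_\Pi\oplus(q\wedge\Pi)$, the second component of $\xi$ is $q\wedge(\alpha_kx_k-\lambda\epsilon_kz_k)$. The vector in parentheses does not depend on $k$, so it is zero and $\alpha_k=\epsilon_k=0$.

Now $\xi\in\Lambda_\Pi$ and $\xi\wedge y_k=0$ for all $k$, which forces $\xi=0$. Since $T_k$ is not collinear, also $\beta_k=\gamma_k=0$. ∎

## V. Main Results

We treat undirected graphs first, then directed graphs, and finally return to the internal forces.

### A. Optimal Undirected Graphs

**Theorem 1.** *Let $N\ge2$ agents rigidly grasp an object at the distinct points $P$, and let $0\le m\le N(N-1)/2$. The largest rank of $\mathcal R_{\mathcal G}$ over undirected graphs with $m$ links is*

$$\begin{cases}\min\{6n,\ 5m,\ 3n+3m-a,\ 5n+2m-2a,\ 3n+4m-2b\},&P\text{ spatial},\\ \min\{6n,\ 5m,\ 3n+2m\},&P\text{ planar},\\ \min\{5n,\ 5m\},&P\text{ collinear}.\end{cases}$$

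Requiring the rank to be $6n$ gives the optimal form of [4, Th. 1].

**Corollary 1.** *The least number of links of an undirected graph satisfying (1) is*

$$\left\lceil\max\left\{\frac{6n}5,\ n+\frac a3,\ \frac n2+a,\ \frac{3n+2b}4\right\}\right\rceil \tag{6}$$

*if $P$ is spatial, and $\lceil3n/2\rceil$ if $P$ is planar. No graph satisfies (1) if $P$ is collinear.*

Since $a,b\le n$ for spatial $P$, the number (6) never exceeds $\lceil3n/2\rceil$. It equals the generic count $\lceil6n/5\rceil$ whenever $a\le3n/5$ and $b\le9n/10$.

For the proof, write $m=n+c$ and put

$$\Delta_c(P)=\max\{n-5c,\ a-3c,\ 2a-n-2c,\ 2b-n-4c\}.$$

The spatial case of Theorem 1 says that the least value of $\delta$ is $\max\{0,\Delta_c(P)\}$. We need three propositions. The first starts from the classical loop-closure count for linkages.

**Proposition 1.** *A connected undirected graph on $P$ with $n+c$ links, $c\ge1$, has $\delta\ge\Delta_c(P)$. Moreover, $\delta\ge n-2c$ if $P$ is planar, and $\delta\ge n$ if $P$ is collinear.*

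*Proof.* By Lemma 2, a motion modulo trivial ones is a choice of one scalar per link such that the corresponding multiples of the lines sum to zero around each of $c$ fundamental cycles. Let $m_W$ count the links whose lines lie in a subspace $W\subseteq\Lambda$. Scalars supported on these links are subject to at most $c\dim W$ equations, so

$$m_W\le c\dim W+\delta. \tag{7}$$

Taking for $W$ the span of all the lines proves the last two claims, and also $\delta\ge n-5c$.

Deleting a leaf preserves $c$, lowers $\delta$ by one, and lowers each term of $\Delta_c$ by at most one. For the remaining bounds we may thus assume that all degrees are at least two.

Consider a line or plane containing $k$ agents. Let $u$ links have both ends in it, and let $w$ links have at least one end in it. Summing degrees gives $2k\le u+w$, and clearly $w\le n+c$.

For a line, (7) gives $u\le c+\delta$ and, by fact 2, $w\le5c+\delta$. Hence $\delta\ge k-3c$ and $\delta\ge2k-n-2c$. For a plane, (7) and fact 3 give $u\le3c+\delta$. Hence $\delta\ge2k-n-4c$. ∎

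The central step is that these are the only obstructions.

**Proposition 2.** *If $P$ is spatial, $c\ge1$ and $\Delta_c(P)\le0$, then $P$ carries a rigid undirected graph with at most $n+c$ links.*

*Proof.* The hypothesis reads

$$n\le5c,\qquad a\le3c,\qquad2a\le n+2c,\qquad2b\le n+4c. \tag{8}$$

Suppose first that $b\le4c$. By Lemma 1 and $a\le 3c$, every subset of $P$ with at most $5c$ points splits into $c$ thin sets. We shall partition $P$ into a set $A$ as in Lemma 3 and $c-1$ thin sets, none a collinear triple. Lemmas 3 and 4 then give a rigid graph with at most $N+c-1=n+c$ links.

*Case 1: $b\le4c$ and $N\le5c$.* Split $P$ into $c$ thin sets. Enlarge one of them, $A$, to a maximal thin subset of $P$, removing the added points from the other parts. Then $A$ is spatial. Among all partitions into $c$ thin sets with a spatial part $A$, choose one in which the fewest parts are collinear triples.

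Assume that some part $T$ is a triple on a line $L$, and consider a part $X\ne A,T$.

- If $x\in X\setminus L$, then $X-x$ is a collinear triple, since otherwise moving $x$ to $T$ improves the partition. Two such points $x$ would make $X$ a set of four collinear points, which is not thin. So either $X\subset L$, or $X$ has three points on $L$ and one off it.
- If $X\subset L$, then $|X|\ge2$, since otherwise moving a point of $T$ to $X$ improves the partition.

In all cases $|X\cap L|-|X\setminus L|\ge2$.

Next, $|A|=5$, since otherwise we could move a point of $T$ to $A$. The circuit of $A$ lies on $L$, since otherwise we could move a point of that circuit off $L$ to $T$. Thus $A$ has three points on $L$ and two off it. Summing over all parts,

$$2a-N\ge|P\cap L|-|P\setminus L|\ge3+1+2(c-2)=2c.$$

This contradicts $2a\le n+2c$, so no part is a collinear triple.

*Case 2: $b\le4c$ and $N=5c+1$.* Set one point aside and split the rest into $c$ thin sets. Each must be a spatial set of five points. Add the remaining point to one of them and call the result $A$. We make at most two exchanges, keeping every part spatial, after which $A$ has no five coplanar points.

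Suppose $A$ has four points on a line $L$. Its other points $u,u'$ span a line skew to $L$. Since $a\le3c$, some other part $B$ has at most two points on $L$. The circuit of $B$ therefore contains a point $y\notin L$. Exchange $y$ with a point of $A\cap L$. Both parts remain spatial. The new $A$ has no four collinear points, because their line would contain $u$, $u'$ and a point of $L$.

Now suppose $A$ has no four collinear points, but $A=F+z$, where $F$ consists of five points in a plane $\Pi$. Since $b\le4c$, some other part $B$ has at most three points in $\Pi$. Choose $y\in B\setminus\Pi$ as follows.

- If the circuit of $B$ has a point off $\Pi$, let $y$ be that point and put $\ell=\varnothing$.
- Otherwise the circuit is a triple on a line $\ell\subset\Pi$, and the other two points of $B$ lie off $\Pi$. As $B$ is spatial, one of them is outside the plane spanned by $\ell$ and $z$. Let it be $y$.

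Let $w$ be the point, possibly at infinity, where the line $yz$ meets $\Pi$. In both cases $w\notin\ell$.

There is a point $x\in F\setminus\ell$ that lies on every three-point line of $F$ through $w$. To see this, note that $F$ has at most two three-point lines, and that two such lines meet in a point of $F$. If two pass through $w$, take $x=w$. If exactly one does, it differs from $\ell$, and we take a point of $F$ on it and off $\ell$. If none does, take any point of $F\setminus\ell$.

Exchange $x$ and $y$. The set $B-y+x$ is spatial, either because $B-y$ is, or because $\ell$ and $x$ span $\Pi$. The set $F-x$ spans $\Pi$. So five coplanar points of $A-x+y$ would consist of $y$, $z$ and three points of $F-x$ on a line through $w$. The choice of $x$ excludes this.

*Case 3: $b>4c$.* Let $\Pi$ contain $b$ points and put $t=b-4c\ge1$. From (8) we obtain $2b\le9c$, hence $2t\le c$, and also

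$$t+1\le N-b\le(t+1)+(c-2t). \tag{9}$$

Apply Lemma 1 to $P\cap\Pi$, with $3t$ copies of the linear matroid and $c-2t$ copies of the matroid of thin sets. Its condition is clear for linearly independent $X$. For dependent $X$, the sum of the ranks is

$$3t\,r(X)+(c-2t)(r(X)+1).$$

This equals $3c\ge a$ when $r(X)=2$, and $b$ when $r(X)=3$. So the partition exists. Because $b=9t+4(c-2t)$, it consists of $3t$ non-collinear triples and $c-2t$ non-collinear quadruples.

By (9), we can choose distinct points $q,q_1,\dots,q_t$ off $\Pi$. For each $j$, apply Lemma 5 to $q$, $q_j$ and three unused triples. The resulting graphs share $q$, so their union is rigid, and its vertex set is spatial.

Again by (9), the remaining points off $\Pi$ can be distributed over the quadruples, at most one to each. The sets obtained are thin, and Lemma 4 attaches them. Starting from $q$, each use of Lemma 5 adds two more links than points, and each use of Lemma 4 adds one more. The total is $n+2t+(c-2t)=n+c$. ∎

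When there are too few links for rigidity, we set points aside one at a time.

**Proposition 3.** *If $P$ is spatial, $c\ge1$ and $\Delta=\Delta_c(P)\ge1$, then there is $x\in P$ such that $P-x$ is spatial and $\Delta_c(P-x)\le\Delta-1$.*

*Proof.* Write $|L|$ and $|\Pi|$ for the numbers of points of $P$ on a line and on a plane. Call $L$ *critical* if $|L|=3c+\Delta$ or $2|L|\ge n+2c+\Delta-1$. Call $\Pi$ *critical* if $2|\Pi|\ge n+4c+\Delta-1$.

Deleting $x$ lowers $n-5c$ by one, and does the same to the terms belonging to any line or plane through $x$. The terms belonging to other lines and planes end up at most $\Delta-1$, unless these are critical. It therefore suffices to find a point that lies in a circuit and on all critical lines and planes.

Since $N\le5c+1+\Delta$, every critical line has $2|L|\ge N+1$. Every critical plane has $2|\Pi|\ge N+3$. Two distinct lines satisfy $|L|+|L'|\le N$, because two intersecting lines miss a point of the spatial set $P$. So there is at most one critical line. If there is one, it has at least three points, and it lies in every critical plane because $|L|+|\Pi|\ge N+2$. Any of its points will do.

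Suppose there is no critical line. If there is no critical plane either, then $\Delta=n-5c$, so $N\ge7$ and any point of a circuit will do. If there is exactly one critical plane, it has at least four points and thus contains a circuit.

Otherwise, any two critical planes $\Pi,\Pi'$ meet in a line $\ell$ with

$$4c+\Delta-2\le|\Pi|+|\Pi'|-N\le|\ell|\le3c+\Delta-1.$$

Hence $c=1$ and equality holds throughout. In particular $|\ell|=\Delta+2\ge3$. Moreover, the complements in $P$ of the critical planes are pairwise disjoint, each of size $k=(N-\Delta-2)/2\le2$.

If there are only two critical planes, take a point of $P\cap\ell$. A third one has its nonempty complement inside $\ell$, so it contains at most one point of $\ell$, and $k\ge\Delta+1$. This forces $k=2$, $\Delta=1$ and $N=7$. Disjoint pairs cannot cover seven points, so some point lies on all critical planes. It lies on $\ell$, hence in a circuit. ∎

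*Proof of Theorem 1.* Each link contributes at most five to the rank. A link between two components contributes exactly five, since a trivial motion can be added to either component. For $m\le n$ the maximum is therefore $5m$, attained by forests. This agrees with the stated formulas, since $a,b\le n$ for spatial $P$.

Let $m=n+c$ with $c\ge1$. A disconnected graph with $m$ links contains a cycle, and moving a link of that cycle to join two components does not lower the rank. Some optimal graph is thus connected, and Proposition 1 gives the upper bounds. To attain them it suffices to use at most $m$ links, as extra links never lower the rank.

For spatial $P$, apply Proposition 3 until Proposition 2 applies. This deletes at most $\max\{0,\Delta_c(P)\}$ points. Reattaching them as leaves gives $\delta\le\max\{0,\Delta_c(P)\}$.

For planar $P$, start with a non-collinear triangle. Any two new points form a non-collinear triangle with one of its vertices. A single new point can be linked to two of its vertices that are not collinear with it. With at most $c$ independent cycles we thus obtain a rigid graph on $\min\{N,2c+1\}$ points. Attaching the rest as leaves gives $\delta=\max\{0,n-2c\}$.

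For collinear $P$, a spanning tree has $\delta=n$. ∎

### B. Optimal Directed Graphs

Without reciprocity, the numbers $a$ and $b$ no longer enter the formula.

**Theorem 2.** *Let the distinct points $P$ be non-collinear, and let $0\le e\le N(N-1)$. The largest rank of $\mathcal R_{\mathcal G}$ over directed graphs with $e$ arcs, each carrying a distance and a bearing, is*

$$\begin{cases}\min\{6N-6,\ 3e,\ 4N-6+e\},&P\text{ spatial},\\ \min\{6N-6,\ 3e,\ 3N-3+e\},&P\text{ planar}.\end{cases}$$

*In particular, the least number of arcs for which (1) holds is $2N$ for spatial $P$ and $3N-3$ for planar $P$.*

*Proof.* The bounds $6N-6$ and $3e$ follow from Lemma 2. Deleting an arc lowers the rank by at most three. By Theorem 1 the complete graph is rigid, so a rank below $6N-6$ can always be raised by adding an arc. It remains to prove the third bound in each case, and to attain the formula at the integers $e$ nearest to the point where this bound meets $3e$.

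*Spatial case.* An agent of out-degree $d<2$ can spin in place with at least $2-d$ degrees of freedom; compare [11, Th. 1]. No nonzero combination of these spins is trivial. Hence $\delta\ge2N-e$, which is the third bound.

We construct $2N-3$ arcs of rank $6N-9$. The *cell* of an agent consists of that agent and its out-neighbors, and a *bar* is a pair of points in one cell. By Lemma 2, motions satisfy $(\dot p_j-\dot p_k)^\top(p_j-p_k)=0$ on every bar $jk$. Call a set of bars *stiff* if these equations force the $\dot p_j$ to come from one rigid velocity field. A tetrahedron is stiff, and attaching a point by three bars with independent directions preserves stiffness. This is the Henneberg step [13].

We claim that for every spatial $P$ and distinct $x,y\in P$ there is a directed graph with these properties:

- one of $x,y$ has out-degree zero;
- two agents have out-degree one, and the cells of all remaining agents are non-collinear triples;
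- its bars, together with $xy$, are stiff.

We use induction on $N$. Suppose $P-x$ is spatial; the case of $P-y$ is symmetric. Extend $x,y$ to a tetrahedron $x,y,x',y'$ in $P$, and apply the claim to $P-x$ and $x',y'$. Say $x'$ has out-degree zero. Add the arcs $(x',y')$ and $(x',x)$. The new bar $x'y'$ makes $P-x$ stiff, and $xx',xy',xy$ attach $x$, which has out-degree zero.

If neither $P-x$ nor $P-y$ is spatial, the other points $z_1,\dots,z_{N-2}$ lie on a line skew to $xy$. Put $t_k=x$ for even $k$ and $t_k=y$ for odd $k$. Take the arc $(x,z_1)$, all arcs $(z_k,t_k)$, and all arcs $(z_k,z_{k+1})$. The out-degrees are as required. Every $z_k$ has bars to both $x$ and $y$, and consecutive $z_k$ are joined by a bar. With $xy$, these bars arise from a tetrahedron by Henneberg steps. This proves the claim.

Now add the arc between $x$ and $y$ that leaves the agent of out-degree zero, for a total of $2N-3$ arcs. After subtracting a trivial motion, any motion has all $\dot p_i=0$. Then $\omega_i=0$ for the agents of out-degree two, and each of the other three agents has one spin. The rank is $6N-9$.

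*Planar case.* Consider the $3N$-dimensional space in which each $\dot p_i$ is normal to the plane and each $\omega_i$ is parallel to it. An arc imposes one condition on this space. Adding the three in-plane trivial motions shows that the nullity is at least $3N-e+3$, which is the third bound.

For the construction, start with a directed non-collinear triangle. Add further points in pairs $x,y$, with arcs $(x,q),(x,y),(y,q')$, where $q,q'$ are vertices of the triangle that are not collinear with $y$. With the old agents at rest, $V_x$ and $V_y$ are rotations about $q$ and $q'$, subject to

$$\omega_x\times(y-q)=\omega_y\times(y-q').$$

These three equations are independent, so three of the twelve new velocity components remain free. Each pair therefore raises the rank by nine. The same computation, with one agent at rest, gives rank nine for the initial triangle.

If $n$ is even, we reach $e=3n/2$ with rank $3e=3n+e$. If $n$ is odd, one agent is left. One arc from it to the triangle raises the rank by three, and two such arcs raise it by at least five. This attains the formula at $e=(3n-1)/2$ and at $e=(3n+1)/2$. ∎

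### C. Internal Forces from a Sparse Graph

The closed-form expression for $h_{\rm int}$ in [4] remains valid on the rigid graphs constructed above. The argument is that of [4, Prop. 4], with the loss of rank recorded.

**Corollary 2.** *For any graph, put $\mathcal R=\mathcal R_{\mathcal G}$ and $Q_{\mathcal G}=\mathcal R^\top(\mathcal RM^{-1}\mathcal R^\top)^\dagger\mathcal RM^{-1}$, where $\dagger$ denotes the Moore–Penrose inverse. Then $\operatorname{rank}(Q-Q_{\mathcal G})=\delta(\mathcal G)$. If $\mathcal G$ is rigid, then along the trajectories of the grasping system*

$$h_{\rm int}=\mathcal R^\top(\mathcal RM^{-1}\mathcal R^\top)^\dagger(\dot{\mathcal R}v+\mathcal R\alpha).$$

*Proof.* The matrices $M^{-1/2}QM^{1/2}$ and $M^{-1/2}Q_{\mathcal G}M^{1/2}$ are the orthogonal projectors onto $M^{-1/2}\operatorname{null}(G)$ and $M^{-1/2}\operatorname{range}(\mathcal R^\top)$. The second space has codimension $\delta(\mathcal G)$ in the first, which proves the rank formula. Differentiating $\mathcal Rv=0$ and using (2) gives $\dot{\mathcal R}v+\mathcal R\alpha=\mathcal RM^{-1}h$. The displayed expression is therefore $Q_{\mathcal G}h=Qh$, and (3) applies. ∎

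## VI. Discussion

Several remarks clarify the scope of these results.

First, a sparse graph must depend on the grasp. For $N\ge3$, only the complete graph satisfies (1) at every non-collinear configuration. Indeed, if the arc $(i,j)$ is missing, place all agents except $j$ on a line, and agent $i$ can spin about that line. Once the grasp is fixed, however, the points move together rigidly, so one graph serves for the whole task.

Second, the proofs are constructive. They use rank tests, local exchanges and the matroid partition algorithm. For rational positions, an optimal graph can thus be found in polynomial time.

Third, the counts concern distance and bearing constraints. If full relative poses are used, as in [2], [3], a spanning tree suffices even for collinear grasps. Corollary 1 measures the exact cost of doing without relative orientations.

Finally, we optimize the rank only. No bound is claimed on the conditioning of $\mathcal R_{\mathcal G}$ or on the number of links at a single agent.

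## VII. Examples

The table evaluates Corollary 1 and Theorem 2 for $N=21$, where the complete graph has 210 links. Points not otherwise specified are generic. The first four rows show that no term of (6) can be dropped.

| Grasp points | $a$ | $b$ | Fewest links | Fewest arcs |
|---|---|---|---|---|
| No four coplanar | 2 | 3 | 24 | 42 |
| 13 on a line | 13 | 14 | 25 | 42 |
| 19 on a line | 19 | 20 | 29 | 42 |
| 20 on a circle | 2 | 20 | 25 | 42 |
| All on a circle | 2 | 21 | 30 | 60 |

As a smaller example, eight agents at the corners of a box need nine links instead of 28, while eight agents around a flat plate need eleven.

## VIII. Conclusion and Future Work

For distinct grasp points, we have determined the largest dimension of the space of internal forces that a given number of D&B links can represent. For non-collinear points we have done the same for arcs. This gives the sparsest graphs for which the range-nullspace relation of [4] holds at each non-collinear grasp. Natural next questions are the same optimization under limits on sensing range or degree, and the trade-off between sparsity and conditioning.
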